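# Sharp Berry-Esséen exponents for signed weighted sums of LNQD sequences, with an application to wavelet regression under linear process errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $W=\sum b_jX_j$, where $\{X_j\}$ is a centered linearly negative quadrant dependent sequence with bounded moments of order $p>2$. The weights have arbitrary signs, $\sum b_j^2\le1$, $|b_j|\le N^{-1/2}$, and $\mathrm{Var}\,W$ is bounded away from zero. We study the worst-case error in the normal approximation of $W$. Under polynomial covariance decay of any order, it has exact order $(\log N)^{-1/2}$. Under decay $\exp(-\gamma q^\alpha)$ it is $N^{-\min\{1/2-1/p,\ \alpha/(2\alpha+2)\}+o(1)}$. For covariances of finite range it is $N^{1/p-1/2}$, up to one logarithm. The lower bounds come from identically distributed, weakly stationary sequences, which may depend on $N$. We apply the results to the wavelet regression estimator at an interior point, with a quasi-uniform design and linear process errors whose coefficients have arbitrary signs. Third moments and exponential covariance decay give the rate $O((2^m/n)^{1/6})$, and the exponent $1/6$ is optimal over this class.

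**Keywords:** wavelet estimation; Berry-Esséen bound; linearly negative quadrant dependent sequence; signed weights; lower bound

**Mathematics Subject Classification:** 60F05, 60E15, 62G20

## 1. Introduction

Consider the fixed design regression model
$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad \varepsilon_{ni}=\sum_{j\in\mathbb Z}a_jX_{i-j},\qquad 1\le i\le n,\tag{1.1}$$
and the wavelet estimator of Antoniadis et al. [1],
$$\hat g_n(t)=\sum_{i=1}^nY_{ni}\int_{A_i}E_m(t,s)\,ds,\qquad E_m(t,s)=2^m\sum_{k\in\mathbb Z}\phi(2^mt-k)\phi(2^ms-k).\tag{1.2}$$
Here $\phi$ is a scaling function, and the consecutive intervals $A_1,\dots,A_n$ partition $[0,1]$. The stochastic part of $\hat g_n(t)$ is a weighted sum of the innovations $X_j$. We are interested in innovations with the following kind of dependence.

**Definition 1.1.** [2] A pair $(U,V)$ is negative quadrant dependent (NQD) if $P(U\le x,V\le y)\le P(U\le x)P(V\le y)$ for all $x,y$.

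**Definition 1.2.** [3] A family $\{X_j\}$ is linearly negative quadrant dependent (LNQD) if $(\sum c_jX_j,\sum c_j'X_j)$ is NQD whenever $c,c'$ are nonnegative and have disjoint finite supports.

Negatively associated (NA) sequences are LNQD. For unweighted NA sums, Pan [4] obtained the rate $n^{-1/2}$ up to logarithms, under third moments and exponential covariance decay. Wang and Zhang [5] obtained power rates for unweighted LNQD sums under polynomial decay. Regression with linear process errors was treated by Liang and Li [6] for NA innovations and by Ding et al. [7] for LNQD innovations. Hu and Wang [8] stated a rate near $n^{-1/6}$ for the estimator (1.2), with LNQD innovations and with $|a_j|$ in place of $a_j$ in (1.1). El Alem et al. [9] consider a wider dependence class. They assume that the wavelet weights are positive, or that the positive weights alone give the asymptotic variance.

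These sign restrictions have a common source. NA variables satisfy a covariance inequality for all smooth functions of disjoint blocks (see [10, Lemma 2.2]). Definition 1.2 concerns only nonnegative combinations, so block sums with mixed signs need not be NQD. This leaves the question of what rate holds for a general linear process.

We answer this question for arbitrary real weights, and show that the restriction in [8] cannot simply be dropped. With signed coefficients, polynomial covariance decay gives only a logarithmic rate. Under exponential decay and third moments, the exponent $1/6$ familiar from blocking arguments is the true exponent.

Several ingredients have precedents. The recursion in Lemma 3.1 is of the type used by Heinrich [11] for $m$-dependent sums. Truncation followed by analytic continuation goes back to Sapogov's work [12] on Cramér's theorem. Distinct laws can share many projections [13], and recovery from a restricted set of directions is unstable [14]. Perturbations that disappear when one block is integrated out are familiar from $k$-wise independent counterexamples such as [15]. The new steps here are a blockwise extrapolation from positive to negative weights, a concentration induction that controls its error, and constructions that satisfy all the LNQD inequalities.

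Section 2 states the assumptions and results. Section 3 states the lemmas and deduces the results from them. The lemmas are proved in Section 4, and the Appendix collects elementary tools.

The letters $C,c,C_1,\dots$ denote positive constants that depend only on the fixed parameters. We write $\|\cdot\|$ for the Euclidean norm and $x^\pm=\max(\pm x,0)$.

## 2. Assumptions and main results

Let $\Phi$ be the standard normal distribution function, and put
$$W=\sum_{j\in\mathbb Z}b_jX_j,\qquad \sigma^2=\mathrm{Var}\,W,\qquad \Delta(W)=\sup_x|P(W\le\sigma x)-\Phi(x)|,$$
$$u(q)=\sup_i\sum_{j:|j-i|\ge q}|\mathrm{Cov}(X_i,X_j)|,\qquad q\ge1.$$

**Assumption (A1)** $\{X_j\}$ is LNQD, $EX_j=0$ and $\sup_jE|X_j|^p\le M$, where $p>2$.

**Assumption (A2)** (i) The weights are real, $\sum b_j^2\le1$ and $\sup|b_j|\le N^{-1/2}$, where $N\ge2$. (ii) $\sigma\ge\sigma_0>0$.

**Assumption (A3)** One of the following holds:

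- (P) $u(q)\le Mq^{-\beta}$, where $\beta>0$;
- (E) $u(q)\le M\exp(-\gamma q^\alpha)$, where $\alpha,\gamma>0$;
- (F) $u(q_0)=0$ for some $q_0$.

The next two assumptions are needed only for the estimator.

**Assumption (A4)** The $a_j$ are real and $\sum|a_j|<\infty$. The process $\{\sum_ja_jX_{i-j}\}$ is weakly stationary, with spectral density bounded away from zero.

**Assumption (A5)** (i) $\phi$ is Lipschitz with compact support, $\int\phi=1$ and $\sum_k\phi(\cdot-k)=1$. (ii) $t\in(0,1)$ is fixed, $m=m(n)\to\infty$ and $n2^{-m}\to\infty$. (iii) $c/n\le|A_i|\le C/n$.

**Theorem 2.1.** Assume (A1) and (A2).

(i) Under (P), $\Delta(W)\le C(\log N)^{-1/2}$.

(ii) Under (E), for every $\epsilon>0$,
$$\Delta(W)\le C_\epsilon\left(N^{-(1/2-1/p)}+N^{-\alpha/(2\alpha+2)+\epsilon}\right).$$

(iii) Under (F), $\Delta(W)\le CN^{-(1/2-1/p)}$.

For the lower bounds, call a sequence *regular* if it is identically distributed and weakly stationary, satisfies (A1), and has spectral density between $1/(2\pi)$ and $M$. For $0<\kappa<1$, call weights satisfying (A2)(i) *$\kappa$-alternating* if

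- they vanish outside an interval of at most $N/\kappa$ integers;
- on some interval of at least $\kappa N$ integers, they alternate in sign and $|b_j|\ge\kappa N^{-1/2}$;
- $\sum_j(b_{j+2l}-b_j)^2\le l/(\kappa N)$ for all $l\ge1$.

For such sequences and weights, $\kappa^3\le\sigma^2\le2\pi M$. The basic example, with $N$ an integer and $\kappa=1/4$, is
$$b_j=(-1)^jN^{-1/2}I(1\le j\le N).\tag{2.1}$$

**Theorem 2.2.** Fix $p,\kappa,\beta,\alpha,\gamma$. There are $M,c,N_0>0$ such that, for every $N\ge N_0$ and all $\kappa$-alternating weights, the following sequences exist.

(i) A regular sequence satisfying (P), with $\Delta(W)\ge c(\log N)^{-1/2}$.

(ii) When the weights are (2.1), a regular sequence satisfying (E), with $\Delta(W)\ge c(N\log N)^{-\alpha/(2\alpha+2)}$.

(iii) A regular sequence with $u(2)=0$ and $\Delta(W)\ge cN^{-(1/2-1/p)}/\log N$.

(iv) A strictly stationary regular sequence satisfying (P), with $\Delta(W)\ge c(\log N)^{-2}$.

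In (i), (ii) and (iv), every pair $(X_i,X_j)$ is Gaussian.

**Remark 2.1.** The sequence in (iii) also satisfies (E). Thus, for $M$ large, $\sigma_0\le1$ and $q_0\ge2$, the supremum of $\Delta(W)$ under (A1)–(A3) is as follows.

| Decay | Worst-case error |
|---|---|
| (P) | of exact order $(\log N)^{-1/2}$ |
| (E) | $N^{-\min\{1/2-1/p,\ \alpha/(2\alpha+2)\}+o(1)}$ |
| (F) | between $cN^{1/p-1/2}/\log N$ and $CN^{1/p-1/2}$ |

We do not determine the exact rates within the strictly stationary subclass. Part (iv) shows that under (P) this subclass has no uniform power rate either.

Write $\Delta_n=\Delta(\hat g_n(t)-E\hat g_n(t))$.

**Corollary 2.1.** Under (A1) and (A3)–(A5), the bounds of Theorem 2.1 hold for $\Delta_n$ with $N=n2^{-m}$, for all large $n$. In particular, if $p=3$ and (E) holds with $\alpha>1/2$, then
$$\Delta_n=O\big((2^m/n)^{1/6}\big).$$

**Corollary 2.2.** Assume (A5)(i) and (ii). Let $n$ be large and even, let the lengths $|A_i|$ alternate between $1/(2n)$ and $3/(2n)$, and let $\varepsilon_{ni}=X_i-\frac12X_{i-1}$. Then parts (i), (iii) and (iv) of Theorem 2.2 hold for $\Delta_n$ with $N=n2^{-m}$, and (A4) is satisfied. In part (i), a single sequence $\{X_j\}$ gives the lower bound for infinitely many $n$.

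**Remark 2.2.** Take $2^m\asymp n^{1/3}$. If Theorem 2.1 of [8] held with $a_j$ in place of $|a_j|$, it would give a power rate for this last sequence. Hence the absolute values cannot be removed from that statement, even for an invertible moving average of order one.

## 3. Preliminary lemmas and proofs of the main results

We begin with notation for the upper bounds. By rescaling, assume $E|X_j|^p\le1$. Splitting the weights by sign gives $\mathrm{Var}(\sum b_jX_j)\le2\sum b_j^2$. By approximation, we may therefore assume that only finitely many weights are nonzero. We may also take $N$ large.

In Lemmas 3.1–3.3 we assume (A1), (A2) and (E). Fix $\epsilon\in(0,1)$ and an even integer $r\ge\max(p,8/\epsilon)$. Set
$$T=c_0\min\left\{N^{1/2-1/p},\,N^{\alpha/((2\alpha+2)(1+\epsilon))}\right\},\qquad K=\lceil T^{2+\epsilon}\rceil,\qquad\vartheta=u(N/K).$$
The number $c_0\in(0,1)$ is chosen in Lemma 3.3, and the constants in these three lemmas do not depend on it. For large $N$ we have $N/K\ge N^{1/(1+\alpha)}$, so $\vartheta\le C\exp(-\gamma T^{2+2\epsilon})$. Thus
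$$\vartheta\le T^{-AK}\quad\text{for each fixed $A$ and all large $N$.}\tag{3.1}$$

Cut an interval containing the support of $b$ into consecutive blocks $B_1,\dots,B_k$, closing a block as soon as its sum of $b_i^2$ reaches $1/K$. Then $k\le K+1$ and $\sum_{B_j}b_i^2\le2/K$. Every block but the last has at least $N/K$ points. For $I\subset I_0=\{1,\dots,k\}$, put
$$U_j=T\sum_{i\in B_j}b_i^+X_i,\qquad V_j=T\sum_{i\in B_j}b_i^-X_i,\qquad Z_I=\sum_{j\in I}(U_j-V_j).$$
We call $U_j,V_j$ the *cells* of block $j$. The $2k$ cells form an LNQD family, and $Z_{I_0}=TW$. Blocks $j,j'$ are *separated* if $|j-j'|\ge2$. Then
$$\sum_{y,y'\text{ cells of separated blocks}}|\mathrm{Cov}(y,y')|\le T^2\vartheta.\tag{3.2}$$

Let $\tau_vf=f(\cdot+v)$, and define the extrapolation
$$\mathcal A_If=\Big(\prod_{j\in I}\big\{1-(1-\tau_{V_j})^r\big\}f\Big)(Z_I).$$
For $f(x)=e^{\mathrm isx}$ it equals $\prod_{j\in I}F_j(s)$, where
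$$F_j(s)=e^{\mathrm is(U_j-V_j)}\{1-(1-e^{\mathrm isV_j})^r\}=e^{\mathrm isU_j}\sum_{l=0}^{r-1}(1-e^{\mathrm isV_j})^l.\tag{3.3}$$
The last expression involves only nonnegative combinations of the cells. Put $\Psi_I(s)=E\prod_{j\in I}F_j(s)$.

**Lemma 3.1.** For large $N$, $|s|\le1$ and $t=Ts$,
$$|\Psi_I(s)|\le2^{k-|I|}e^{-\sigma^2t^2/4}+|s|/T,$$
$$|\Psi_{I_0}(s)-e^{-\sigma^2t^2/2}|\le CT^{-1}(t^2+|t|^3)e^{-\sigma^2t^2/4}+|s|/T.$$

Fix an even Schwartz probability density $\rho$ that is positive on $[-1,1]$ and has Fourier transform supported in $[-1,1]$. Let $R$ be its distribution function. Put
$$w(x)=(1+|x|)^{-2},\qquad\chi(x)=(1-e^{-x^2})^{r/2}\asymp\min(1,|x|^r).$$
Let $L^*$ be the power of two in $[T,2T)$. A *marked set* $S$ is a set of cells from pairwise separated blocks, each carrying a mark $L_y\in\{1,2,4,\dots,L^*\}$. Let $\bar S$ consist of the blocks of these cells and their neighbors. Set
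$$\Gamma_S=\prod_{y\in S}\chi(y/L_y),\qquad\pi_S=\prod_{y\in S}\big(E\chi(y/L_y)+T^{-5}\big),\qquad L_S=\max_{y\in S}L_y.$$
Define $w_S(x)=w(x/L_S)$ if $L_S<L^*$, and $w_S=1$ otherwise. Finally, put
$$\mathcal E_I(x)=\sum_{S}C_*^{|S|}\,\Gamma_S\,w_S(Z_{I\setminus\bar S}-x),$$
where the sum runs over the nonempty marked sets whose cells lie in blocks of $I$.

**Lemma 3.2.** There is $C_*$, depending only on $r$ and $\rho$, such that
$$|\mathcal A_If-f(Z_I)|\le\mathcal E_I(x)\qquad\text{for }f=\rho(\cdot-x)\text{ and }f=R(\cdot-x).$$

**Lemma 3.3.** There is $C_0$ such that, if $c_0$ is small and $N$ is large, then for all $x$ and all $I,S$ with $\bar S\cap I=\emptyset$,
$$E\,\Gamma_S\mathcal E_I(x)\le C_02^{k-|I|}\pi_S/T,\qquad E\,\Gamma_S\rho(Z_I-x)\le2C_02^{k-|I|}\pi_S/T.$$

**Lemma 3.4.** Assume (A1), (A2)(i) and (P), and let all $b_j\ge0$. Then, for some $c_1>0$ and all real $t$,
$$|Ee^{\mathrm itW}-e^{-\sigma^2t^2/2}|\le CN^{-c_1}(t^2+|t|^3).$$

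We turn to the lower bounds, for which $T$, $K$ and $B_j$ are chosen afresh. Fix a summable sequence $1\ge\lambda_1\ge\lambda_2\ge\dots>0$. With independent standard normal variables $\omega_i$ and $\omega_{ij}$ $(i<j)$, define
$$G_i=\omega_i+\sum_{j>i}\lambda_{j-i}^{1/2}\omega_{ij}-\sum_{j<i}\lambda_{i-j}^{1/2}\omega_{ji}.\tag{3.4}$$
This sequence is stationary, $\mathrm{Cov}(G_i,G_j)=-\lambda_{|i-j|}$ for $i\ne j$, and
$$\|a\|^2\le\mathrm{Var}(a\cdot G)\le\Big(1+4\sum\lambda_l\Big)\|a\|^2.$$
For a finite interval $J$, let $\omega\in\mathbb R^d$ collect the $\omega_i,\omega_{ij}$ with $i,j\in J$, so that $d\le|J|^2$. Write $G=\Lambda\omega+G'$. The vector $\Lambda\omega$ is supported on $J$, and $G'$ is an independent Gaussian LNQD sequence.

**Lemma 3.5.** Let $b$ be $\kappa$-alternating. Let $J$ have at most $3N/\kappa$ points and contain every integer within distance $q$ of the support of $b$. Split $J$ into $K\ge5$ consecutive intervals $B_j$ with lengths in $[q,Q]$, where $q,Q$ are positive integers. Suppose that
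$$T^2\min_j\sum_{i\in B_j}b_i^2\ge4\log K,\qquad T^2\sum_{l>q}\lambda_l\le1,\qquad T^2\ge C_1\Big(K+\log\frac N{\lambda_{3Q}}\Big),\tag{3.5}$$
where $C_1$ is large enough in terms of $\kappa$ and $\{\lambda_l\}$. Then the law of $\omega$ can be changed so that:

(a) $\Lambda\omega$ is LNQD and its bivariate marginals are unchanged;

(b) for $a\ge0$, the new law of $a\cdot\Lambda\omega$ has density within $1\pm e^{-cT^2}$ with respect to the old law;

(c) for $X=\Lambda\omega+G'$, we have $|Ee^{\mathrm iTW}-e^{-\sigma^2T^2/2}|\ge c$.

**Lemma 3.6.** Let $b$ be $\kappa$-alternating and $T^2=C_2\log N$, with $C_2$ large. For large $N$ there is a strictly stationary regular sequence satisfying (P), with Gaussian bivariate marginals, such that $|Ee^{\mathrm iTW}|\ge cT^{-2}$.

**Lemma 3.7.** Let $N$ be large, $\nu=\lceil2\log_2N\rceil$ and $\eta=\kappa/(100N)$. There is an NQD pair $(Y,Y')$, with law $\mu$, such that
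$$P\big((Y,Y')\ne0\big)\le3\eta,\qquad EY+EY'=0,\qquad E|Y|^p+E|Y'|^p\le C\eta.$$
Moreover, let $\theta\in\mathbb R$ and $\xi=(\xi_1,\xi_2)$, with $\xi_1\xi_2<0$ and $|\xi_1|,|\xi_2|>2\nu$. Then there is an NQD law $\mu_{\xi,\theta}$ whose characteristic function satisfies
$$\hat\mu_{\xi,\theta}(s_1,s_2)=\hat\mu(s_1,s_2)\ \text{ if }s_1s_2\ge0,\qquad\hat\mu_{\xi,\theta}(\xi)=\hat\mu(\xi)+\tfrac\eta2e^{-\mathrm i\theta}.$$

**Proof of Theorem 2.1.** We start with (ii). Let $Z$ be standard normal and $f=R(\cdot-x)$. We have $\mathcal A_I1=1$ and
$$R(y)=\frac12+\frac1{2\pi}\int_{-1}^1\hat\rho(s)\frac{\sin sy}s\,ds.$$
Hence Lemma 3.1 gives
$$|E\mathcal A_{I_0}f-Ef(T\sigma Z)|\le\int_{-1}^1|\Psi_{I_0}(s)-e^{-\sigma^2T^2s^2/2}|\frac{ds}{|s|}\le\frac CT.$$
Lemmas 3.2 and 3.3, with $S=\emptyset$, give $E|\mathcal A_{I_0}f-f(TW)|\le C/T$.

It remains to remove the smoothing. We have $|R(y)-I(y>0)|\le Cw(y)$. For $L\ge1$ we also have
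$$w(y/L)\le C\sum_{l\in\mathbb Z}w(l/L)\rho(y-l),\qquad\sum_{l\in\mathbb Z}w(l/L)\le CL.\tag{3.6}$$
So Lemma 3.3 yields $Ew(TW-x)\le C/T$. The same bound holds for $T\sigma Z$, whose density is at most $C/T$. Thus $\Delta(W)\le C/T$, which proves (ii).

Part (iii) follows from (ii) by taking $\alpha$ large and $\epsilon$ small.

For (i), put $U=\sum b_j^+X_j$ and $V=\sum b_j^-X_j$. Let $(U',V')$ be centered Gaussian with the same covariance matrix, and let $L^2=c_1\log N$. Take a smooth cutoff, with derivatives bounded uniformly in $L$, that equals one on $[1-L,L-1]$ and vanishes outside $[-L,L]$. Fourier inversion and Lemma 3.4 give
$$P(|V|>L)\le P(|V'|>L-1)+CLe^{-L^2}\le Ce^{-L^2/3}.$$
For $|t|\le L$, consider the entire function
$$D(z)=E\big[e^{\mathrm it(U+zV)};|V|\le L\big]-E\big[e^{\mathrm it(U'+zV')};|V'|\le L\big].$$
On $[0,1]$ we have $|D|\le Ce^{-L^2/3}$ by Lemma 3.4. On $|z|=2$ we have $|D|\le2e^{2|t|L}$.

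Apply the two-constants theorem [16] in $\{|z|<2\}\setminus[0,1]$. With an absolute constant $h\in(0,1)$, it gives
$$|D(-1)|\le Ce^{-hL^2/3+2|t|L}.$$
Hence $|Ee^{\mathrm itW}-e^{-\sigma^2t^2/2}|\le Ce^{-hL^2/6}$ for $|t|\le hL/12$. This difference is also at most $Ct^2$, so it is at most $C|t|e^{-hL^2/12}$. Esséen's smoothing inequality [17] now gives $\Delta(W)\le C/L$. □

**Proof of Theorem 2.2.** (i) Take $\lambda_l=l^{-1-\beta}$, $K=5$ and $q=\lfloor\kappa N/5\rfloor$. Let $J$ be the supporting interval of $b$, enlarged by $q$ on each side, and let $Q=|J|$. Cut the alternating interval into five pieces of length at least $q$, and extend the outer pieces to cover $J$.

Then (3.5) holds with $T^2=C_2\log N$, for $C_2$ large and then $N$ large. The sequence of Lemma 3.5 is regular by Lemma A.1, and it satisfies (P). Lemma A.5 gives $\Delta(W)\ge c/T$.

(ii) Take
$$\lambda_l=l^{-2}e^{-\gamma l^\alpha},\qquad q=\lfloor(N\log N)^{1/(1+\alpha)}\rfloor,\qquad K=\lfloor N/q\rfloor,\qquad T^2=C_2q^\alpha.$$
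Cut $\{1,\dots,N\}$ into $K$ intervals with lengths in $[q,2q]$, and extend the outer ones by $q$. Put $Q=3q$. We have $T^2q/N\sim C_2\log N$, $K=o(q^\alpha)$ and $\log(N/\lambda_{3Q})=O(q^\alpha)$. So (3.5) holds for large $C_2$ and $N$, and again $\Delta(W)\ge c/T$.

(iii) Here let $G_i$ be independent standard normal variables. Put
$$h=N^{1/p},\qquad T=\frac{3\nu\sqrt N}{\kappa h},\qquad\Theta=T\sum b_iG_i,\qquad\xi^{(i)}=Th(b_i,b_{i+1}).$$
Let $\mathcal I$ be the set of $i$ such that both $i$ and $i+1$ lie in the alternating interval. Given $G$, take independent pairs $(Y_i,Y_i')$, with law $\mu_{\xi^{(i)},\Theta}$ for $i\in\mathcal I$ and law $\mu$ otherwise. Define
$$X_i=G_i+H_i,\qquad H_i=h(Y_i+Y_{i-1}').$$

Given $G$, the sequence $H$ is LNQD by Lemma A.1. For $a\ge0$, Lemma 3.7 shows that the conditional distribution function $F_a$ of $a\cdot H=h\sum(a_iY_i+a_{i+1}Y_i')$ does not depend on $G$. For disjointly supported $a,a'\ge0$ we therefore have
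$$P(a\cdot X\le x,\ a'\cdot X\le y)\le E\big[F_a(x-a\cdot G)F_{a'}(y-a'\cdot G)\big]=P(a\cdot X\le x)P(a'\cdot X\le y).$$
Thus $X$ is LNQD.

Every nonnegative combination of $X$ has the law it would have if all pairs had law $\mu$, and in that case the sequence is stationary and 1-dependent. Since $h^p\eta\le1$, it follows that $X$ is regular and $u(2)=0$.

By Lemma 3.7,
$$E[e^{\mathrm iTW}\mid G]=e^{\mathrm i\Theta}\prod_i\Big(\hat\mu(\xi^{(i)})+\frac\eta2e^{-\mathrm i\Theta}I(i\in\mathcal I)\Big).$$
This is a trigonometric polynomial in $\Theta$ whose coefficients have absolute sum at most $2$. As $\mathrm{Var}\,\Theta\to\infty$, its nonconstant terms have total expectation $o(1)$. Its constant term is
$$\frac\eta2\sum_{i\in\mathcal I}\prod_{j\ne i}\hat\mu(\xi^{(j)}).$$
Each factor is within $6\eta$ of $1$, and at most $2N/\kappa$ factors differ from $1$. So the constant term has real part at least $\eta|\mathcal I|/4\ge\kappa^2/800$. Lemma A.5 gives $\Delta(W)\ge c/T$.

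(iv) Lemmas 3.6 and A.5 give $\Delta(W)\ge cT^{-4}$. □

**Proof of Corollary 2.1.** The function $E_0(x,\cdot)$ has integral one and is supported in $[x-C,x+C]$. It is bounded and Lipschitz, uniformly in $x$. Put $v_i=\int_{A_i}E_m(t,s)\,ds$ for $1\le i\le n$, and $v_i=0$ otherwise. For large $n$ we have $|v_i|\le C/N$ and $\sum v_i=1$, and at most $CN$ of the $v_i$ are nonzero. By (A4),
$$\mathrm{Var}\,\hat g_n(t)\ge c\sum v_i^2\ge c/N.$$
Also $\hat g_n(t)-E\hat g_n(t)=\sum d_lX_l$ with $d_l=\sum_iv_ia_{i-l}$, where $|d_l|\le C_3/N$ and $\sum|d_l|\le C_3$. So the weights $b_l=\sqrt N\,d_l/C_3$ satisfy (A2), and Theorem 2.1 applies. □

**Proof of Corollary 2.2.** Now $d_l=v_l-v_{l+1}/2$, so
$$Nd_l=\begin{cases}\ \ \frac54E_0(2^mt,l/N)+O(1/N),&|A_l|=3/(2n),\\[2pt]-\frac14E_0(2^mt,l/N)+O(1/N),&|A_l|=1/(2n).\end{cases}$$
The properties of $E_0$ listed above imply $E_0(2^mt,\cdot)\ge c$ on an interval of length $c$. They also give $|d_{l+2}-d_l|\le C/N^2$, so $\sum_j(b_{j+2l}-b_j)^2\le\min(Cl^2/N^2,4)$. Hence $b$ is $\kappa$-alternating for a fixed $\kappa$, and Theorem 2.2 applies. Assumption (A4) holds because $|1-e^{\mathrm is}/2|\ge1/2$.

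The intervals $J$ used in part (i) lie within $O(N)=o(n)$ of $nt$. They are therefore disjoint along a sufficiently sparse sequence of $n$. Apply Lemma 3.5 independently in all of them. By Lemma A.1 this gives one regular sequence, and for each selected $n$ the law of $W$ is the one obtained before. □

## 4. Proofs of the preliminary lemmas

**Proof of Lemma 3.1.** Put $\zeta_j=F_j(s)-1$, $D_j=U_j-V_j$ and $\varrho_j=|s|\max(|U_j|,|V_j|)$. By (3.3),
$$|\zeta_j-\mathrm isD_j+s^2D_j^2/2|\le C\min(\varrho_j^3,\varrho_j^2),\qquad|\zeta_j|^2\le P_j:=C(2-\cos sU_j-\cos sV_j).\tag{4.1}$$
Let $\delta=C|t|K^{-1/2}$, with $C$ so large that $|E\zeta_j|\le\delta^2$ and $EP_j\le\delta^2$. Note that $\delta\to0$ uniformly for $|s|\le1$.

For an interval $H\subset I_0$, set $z(H)=E\prod_{j\in H}\zeta_j$. Given $J\subset I$, expand $\prod_{j\in J}\zeta_j$ by (3.3). The coefficients have absolute sum at most $C^K$. In each term, the maximal intervals of $J$ contribute disjoint nonnegative combinations of cells. By Lemma A.2 and (3.2),
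$$E\prod_{j\in J}\zeta_j=\prod_{H\text{ maximal in }J}z(H)+O(C^Kt^2\vartheta).$$

The expectation of a product of $P_j$ over separated blocks factorizes with the same error. Indeed, each of its exponential terms contains at most one cell from each block, and Lemma A.2 allows either sign. The Cauchy-Schwarz inequality, applied to the even and the odd $j\in H$, then gives
$$|z(H)|\le\delta^{|H|}+C^K|t|\vartheta^{1/2}.$$

Let $\tilde z(H)$ be the point nearest to $z(H)$ in the disc $\{|z|\le\delta^{|H|}\}$. It equals $z(H)$ when $|H|\le2$. Put
$$\tilde\Psi_I=\sum_{J\subset I}\ \prod_{H\text{ maximal in }J}\tilde z(H).$$
By (3.1), $|\Psi_I-\tilde\Psi_I|\le|s|/T$.

Write $\bar H$ for $H$ together with its neighbors. For $j\in I$,
$$\tilde\Psi_I=\tilde\Psi_{I\setminus\{j\}}+\sum_{H:\,j\in H\subset I}\tilde z(H)\tilde\Psi_{I\setminus\bar H}.\tag{4.2}$$
We claim that $\tilde\Psi_I\ne0$ and
$$\left|\frac{\tilde\Psi_I}{\tilde\Psi_{I\setminus\{j\}}}-1\right|\le4\delta^2+\sum_{l\ge2}l\,2^{l+1}\delta^l\le30\delta^2\le\frac12.\tag{4.3}$$
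This follows from (4.2) by induction on $|I|$, since the induction hypothesis gives $|\tilde\Psi_{I\setminus\bar H}|\le2^{|H|+1}|\tilde\Psi_{I\setminus\{j\}}|$. In particular, $|\tilde\Psi_I|\le2^{k-|I|}|\tilde\Psi_{I_0}|$.

Apply (4.2) and (4.3) with $I=\{1,\dots,j\}$, and add the logarithms of the ratios. This gives
$$\log\tilde\Psi_{I_0}=\sum_jz(\{j\})+\sum_{j\ge2}z(\{j-1,j\})+O(K\delta^3).$$
By (4.1) and (3.2), the two sums together equal $-\sigma^2t^2/2$, up to an error of at most
$$Ct^2\vartheta+C\sum_yE\min(|sy|^3,|sy|^2),$$
where $y$ runs over the cells. Let $p'=\min(p,3)$. Lemma A.3, with exponents $3$ and $p'$, yields
$$|\log\tilde\Psi_{I_0}+\sigma^2t^2/2|\le C\big(|t|^3K^{-1/2}+|t|^{p'}N^{1-p'/2}+t^2\vartheta\big).$$
The right side is $o(t^2)$ uniformly for $|t|\le T$. It is also at most $C(t^2+|t|^3)/T$, because $N^{1-p'/2}\le N^{1/p-1/2}\le1/T$. Both assertions follow. □

**Proof of Lemma 3.2.** We may assume $I\ne\emptyset$. Let $y_0$ be a cell of largest modulus in the blocks of $I$, and let $L=\max(1,|y_0|)$. We use $w(y+z)\le(1+|z|)^2w(y)$. We also use $|\rho^{(l)}|\le C^{l+1}w$, which follows by integrating the Fourier representation of $\rho$ by parts twice.

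For nonempty $J\subset I$, we claim that
$$\Big|\Big(\prod_{j\in J}(1-\tau_{V_j})^rf\Big)(Z_I)\Big|\le C^{|J|}\prod_{j\in J}\chi(V_j)\cdot w\Big(\frac{Z_I-x}L\Big).$$
Write the differences with $|V_j|\le1$ as integrals of derivatives, and expand the others. All shifts are at most $r|J|L$. This proves the claim unless $f=R(\cdot-x)$ and all $|V_j|>1$. In that case the operator annihilates constants, and we use
$$|R(y+z)-R(y)|\le C|J|^2w(y/L)\qquad\text{for }|z|\le r|J|L.$$
Summing over $J$ gives
$$|\mathcal A_If-f(Z_I)|\le\Big\{\exp\Big(C\sum_y\chi(y)\Big)-1\Big\}\,w\Big(\frac{Z_I-x}L\Big),\tag{4.4}$$
where $y$ runs over the cells of $I$.

Select $y_0$, discard its block and the neighboring blocks, select a remaining cell of largest modulus, and continue. The selected set $S^*$ has separated blocks, and $\sum_y\chi(y)\le6\sum_{y\in S^*}\chi(y)$. So the expression in braces in (4.4) is at most
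$$\sum_{\emptyset\ne S\subset S^*}C^{|S|}\prod_{y\in S}\chi(y).$$

If $L=1$, give every cell the mark $1$. If $L>1$, then $\chi(y_0)\ge\chi(1)$, so at the cost of a constant we may keep only the sets containing $y_0$. Give $y_0$ the largest permitted mark not exceeding $L$, and give the other cells the mark $1$. Then $\chi(y_0/L_{y_0})\ge\chi(1)$. In both cases $\prod_{y\in S}\chi(y)\le C\Gamma_S$.

Finally, $|Z_I-Z_{I\setminus\bar S}|\le6|S|L$, and $L<2L_S$ unless $L_S=L^*$. Therefore
$$w((Z_I-x)/L)\le C|S|^2w_S(Z_{I\setminus\bar S}-x).$$
Extending the sum to all marked sets proves the lemma. □

**Proof of Lemma 3.3.** Each cell has variance at most $2T^{-\epsilon}$, and $\chi(y/L)\le L^{-p}\min(|y|^r,|y|^p)$ for $L\ge1$. Lemma A.3 and the choice of $r$ give
$$\sum_y\sum_{L=1,2,4,\dots,L^*}L\big(E\chi(y/L)+T^{-5}\big)\le C\big(KT^{-4}+T^pN^{1-p/2}\big)\le C(T^{-1}+c_0^p).$$
Hence, for each fixed $A$,
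$$\sum_{S\ne\emptyset}A^{|S|}L_S\pi_S\le\exp\{CA(T^{-1}+c_0^p)\}-1.\tag{4.5}$$

Since $r$ is even, $\chi$ is the Fourier transform of a finite signed measure with a finite absolute second moment. Let $\bar S\cap I=\emptyset$, and insert this representation and (3.3) into $\Gamma_S\prod_{j\in I}F_j(s)$. Each resulting exponential involves the cells of $S$ and one nonnegative combination of the cells of $I$. By Lemma A.2 and (3.2), for $|s|\le1$,
$$E\,\Gamma_S\prod_{j\in I}F_j(s)=\Psi_I(s)\prod_{y\in S}E\chi(y/L_y)+O(C^KT^2\vartheta).$$
The error is at most $\pi_S/T$, by (3.1) and $\pi_S\ge T^{-5k}$. Taking $I=\emptyset$ gives $E\Gamma_S\le2\pi_S$. Fourier inversion and Lemma 3.1 give a constant $C_0\ge1$ with
$$|E\,\Gamma_S\mathcal A_I\rho(\cdot-x)|\le C_02^{k-|I|}\pi_S/T.\tag{4.6}$$

By (4.6) and Lemma 3.2, the first assertion for a given $I$ implies the second. We prove the first by induction on $|I|$, for all $S$ and $x$ at once. It is trivial for $I=\emptyset$.

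Let $S'$ be a marked set occurring in $\mathcal E_I$, and put $I'=I\setminus\bar S'$. Then $S\cup S'$ is a marked set, $\overline{S\cup S'}\cap I'=\emptyset$, and $|I|-3|S'|\le|I'|<|I|$. If $L_{S'}<L^*$, the second assertion for $I'$ and (3.6) give
$$E\,\Gamma_S\Gamma_{S'}w_{S'}(Z_{I'}-x)\le C\,8^{|S'|}L_{S'}\pi_{S'}\cdot C_02^{k-|I|}\pi_S/T.$$
If $L_{S'}=L^*\ge T$, the same bound follows from $E\Gamma_{S\cup S'}\le2\pi_S\pi_{S'}$.

Multiply by $C_*^{|S'|}$ and sum over $S'$. By (4.5), the resulting factor in front of $C_02^{k-|I|}\pi_S/T$ is at most one when $c_0$ is small and $N$ is large. This closes the induction. □

**Proof of Lemma 3.4.** Cut $\mathbb Z$ into blocks of length $q=\lceil\sqrt N\rceil$. Averaging over the $q$ possible offsets, we find one for which the absolute covariances between distinct block sums $W_l$ add up to at most $q^{-1}\sum_{j=1}^qu(j)$.

With $p'=\min(p,3)$, Lemma A.3 gives $\sum_lE|W_l|^{p'}\le C(q/N)^{p'/2-1}$. Taylor's formula gives
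$$|Ee^{\mathrm itW_l}-e^{-t^2EW_l^2/2}|\le C|t|^{p'}E|W_l|^{p'}.$$
By Lemma A.2, the quantity to be estimated is at most
$$Ct^2q^{-1}\sum_{j=1}^qu(j)+C|t|^{p'}(q/N)^{p'/2-1}.$$
Condition (P) completes the proof. □

**Proof of Lemma 3.5.** *Construction.* Let the $j$th group of coordinates of $\omega$ consist of the $\omega_i$ with $i\in B_j$ and the $\omega_{ii'}$ with $i\in B_j$ and $i'-i\le q$. Let $\theta_j\in\mathbb R^d$ agree with $T\Lambda^{\top}b$ on this group and vanish elsewhere. The $\theta_j$ are orthogonal. Put $\theta=\sum_j\theta_j$.

The linear form $Tb\cdot G-\theta\cdot\omega$ involves only variables $\omega_{ii'}$ with $i'-i>q$. Its variance is at most $4T^2\sum_{l>q}\lambda_l\le4$. In particular,
$$\|T\Lambda^\top b-\theta\|\le2.\tag{4.7}$$

Let $\mathcal N_v$ denote the law $N(0,vI_d)$. Take $v=1-1/d$ and $m_j=e^{-v\|\theta_j\|^2/2}$. By (3.5), $m_j\le1/K$. Give $\omega$ the law
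$$\mathcal N_1+\varepsilon_0\,\mathrm{Re}\prod_{j=1}^K\big(e^{\mathrm i\theta_j\cdot\omega}-m_j\big)\,\mathcal N_v=:(1+\psi)\,\mathcal N_1,\tag{4.8}$$
where $\varepsilon_0<1/6$ is a small constant. Since $d\mathcal N_v/d\mathcal N_1\le2$, we have $|\psi|\le6\varepsilon_0$. Under $\mathcal N_v$ the factors are independent and centered. So (4.8) is a probability law, and the perturbation vanishes when any one group is integrated out.

Each entry of $\Lambda\omega$ involves at most two groups. As $K\ge5$, the bivariate marginals are unchanged. Direct integration gives
$$Ee^{-\mathrm iTW}-e^{-\sigma^2T^2/2}=\frac{\varepsilon_0h}2\Big\{\prod_j(1-m_j^2)+\prod_j(m_j^4-m_j^2)\Big\},$$
where $h\in[e^{-2},1]$ comes from the remaining linear form. This proves (c).

*The LNQD property.* Let $a,a'\ge0$ be unit vectors on $J$ with disjoint supports. Under $\mathcal N_1$, the pair $(a\cdot\Lambda\omega,a'\cdot\Lambda\omega)$ has correlation $-\varrho$, where
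$$\varrho\ge c\sum_{i\ne i'}\lambda_{|i-i'|}a_ia'_{i'}.\tag{4.9}$$
Let $\Pi$ be the orthogonal projection onto the span of $\Lambda^\top a$ and $\Lambda^\top a'$. Put $\bar\psi=E_{\mathcal N_1}[\psi\mid\Pi\omega]$. By Lemma A.4, it suffices to show that $|\bar\psi|\le\varrho/10$. We use $\|x\|\le\|\Lambda^\top x\|\le C\|x\|$ and set $\delta=\kappa^3/24$.

*Case 1: $\|\theta-\Pi\theta\|\le\delta T$.* By (4.7), there is $x=sa+s'a'$ with $\|b-x\|\le\delta+2/T\le2\delta$. Since $\sum(b_ib_{i+1})^-\ge\kappa^3/2$, we get
$$\frac{\kappa^3}4=\frac{\kappa^3}2-6\delta\le\sum_i(x_ix_{i+1})^-\le|ss'|\sum_i(a_ia'_{i+1}+a'_ia_{i+1}).$$
Here $|ss'|\le\|x\|^2/2\le2$, so $\varrho\ge c$ by (4.9). It is enough to choose $\varepsilon_0$ small.

*Case 2: $\|\theta-\Pi\theta\|>\delta T$.* For $S\subset\{1,\dots,K\}$, write $\theta_S=\sum_{j\in S}\theta_j$. Gaussian conditioning gives
$$E_{\mathcal N_v}\Big[\prod_j(e^{\mathrm i\theta_j\cdot\omega}-m_j)\,\Big|\,\Pi\omega=z\Big]=\sum_S(-1)^{K-|S|}F(\Pi\theta_S),\tag{4.10}$$
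where $F(x)=\exp\{\mathrm ix\cdot z+v(\|x\|^2-\|\theta\|^2)/2\}$. For every $S$,
$$\|\theta\|^2-\|\Pi\theta_S\|^2=\|\theta_{S^c}\|^2+\|\theta_S-\Pi\theta_S\|^2\ge\tfrac12\|\theta-\Pi\theta\|^2.$$
So $|F|\le e^{-\delta^2T^2/8}$ on the convex hull of the points $\Pi\theta_S$. The density of $\Pi\omega$ under $\mathcal N_v$, relative to that under $\mathcal N_1$, is at most $2e^{-\|z\|^2/(2d)}$. This already gives
$$|\bar\psi|\le2^{K+1}e^{-\delta^2T^2/8}.\tag{4.11}$$

We need a bound proportional to $\varrho$, which may be arbitrarily small. For any $j\ne l$, group (4.10) into $2^{K-2}$ second differences with steps $\Pi\theta_j$ and $\Pi\theta_l$. The Hessian of $F$ has norm at most $(1+\|z\|^2+\|x\|^2)|F|$. The factor $e^{-\|z\|^2/(2d)}$ absorbs the growth in $z$, and we obtain
$$|\bar\psi|\le C2^K(d+T^2)e^{-\delta^2T^2/8}\,\|\Pi\theta_j\|\,\|\Pi\theta_l\|.\tag{4.12}$$

Let $n_j,n_j'$ be the norms of $a,a'$ restricted to $B_j$ together with the next $q$ integers. A unit vector in the range of $\Pi$ has the form $\Lambda^\top(sa+s'a')$ with $s^2+s'^2\le1$. Hence $\|\Pi\theta_j\|\le CT(n_j+n_j')$.

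Both $\sum n_j^2$ and $\sum n_j'^2$ lie in $[1,2]$. So the sets $\{j:2n_j\ge n_j'\}$ and $\{j:2n_j'\ge n_j\}$ are nonempty, and they cover $\{1,\dots,K\}$. We can therefore choose $j$ in the first and $l$ in the second with $|j-l|=1$. The indices involved in $n_j$ and $n_l'$ are within $3Q$ of each other, so (4.9) gives
$$\|\Pi\theta_j\|\,\|\Pi\theta_l\|\le CT^2n_jn_l'\le CT^2\varrho/\lambda_{3Q}.$$
Insert this into (4.12). Since $d\le CN^2$, the last condition in (3.5) gives $|\bar\psi|\le\varrho/10$. This proves (a).

For (b), let $\Pi$ project onto the span of $\Lambda^\top a$ alone. Case 1 cannot occur, because a multiple of $a$ has no sign changes. Now use (4.11) and (3.5). □

**Proof of Lemma 3.6.** Use $\lambda_l$, $J$ and the five blocks from the proof of Theorem 2.2(i), and put $n_0=|J|\asymp N$. Take independent Bernoulli labels $\ell_s$, $s\in\mathbb Z$, with mean $1/n_0$. Call the window $J+s$ *active* if $\ell_s=1$ and $\ell_{s'}=0$ for $0<|s'-s|<n_0$. This event has probability at least $c/N$, and active windows are disjoint.

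Given the labels, use the translated law (4.8) independently in each active window. Let $X^0$ be the resulting sequence (3.4). Let $J_s$ be $J+s$ enlarged by $n_0$ on each side. Take further independent centered Gaussian vectors $G^{(s)}$, supported on $J_s$, with covariance matrix $N^{-3-\beta}(3n_0I-\mathbf 1\mathbf 1^\top)$. Put
$$X=X^0+\sum_sG^{(s)}.$$
This sequence is strictly stationary and has Gaussian bivariate marginals. The added covariances have range $O(N)$ and absolute sum $O(N^{-1-\beta})$. So (P) and the spectral bounds hold.

*The LNQD property.* Let $U=a\cdot X$ and $V=a'\cdot X$, where $a,a'\ge0$ have disjoint finite supports. We make $U$ and $V$ independent in finitely many steps. Each step preserves their marginal laws and does not decrease $P(U\le x,V\le y)$.

Given the labels and all $G^{(s)}$, the pair is NQD by Lemmas 3.5(a) and A.1. So we may first compute $V$ from a conditionally independent copy of all the $\omega$-variables.

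Next, take in turn each $s$ for which $J_s$ meets one of the supports, and give $V$ its own independent copy of $(\ell_s,G^{(s)})$. To justify this step, condition on all other labels and vectors $G^{(s')}$ in both copies. In each copy, at most two windows have a status that depends on $\ell_s$. They lie in $J_s$, and they are disjoint from each other and from the windows that are active in any case.

Let $(U_s,V_s)$ be the contribution of the $\omega$-variables inside these windows together with $G^{(s)}$. It is independent of the remaining contributions, so it suffices to show that it is NQD. This is trivial if $a$ or $a'$ vanishes on $J_s$.

Otherwise, by Lemma 3.5(b), its law has density within $(1\pm e^{-cT^2})^4$ with respect to a centered Gaussian law. That law has covariance $-N^{-3-\beta}\sum_{J_s}a_i\sum_{J_s}a_i'$. Its variances are at most $C\sum_{J_s}a_i^2$ and $C\sum_{J_s}a_i'^2$, so its correlation is at most $-cN^{-3-\beta}$. Lemma A.4 applies when $C_2$ is large. After these steps $U$ and $V$ are independent, so $X$ is LNQD.

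*The characteristic function.* Here $m_j\le e^{-cT^2}$. So (4.8) differs in total variation by $O(e^{-cT^2})$ from $\mathcal N_1+\varepsilon_0\cos(\theta\cdot\omega)\mathcal N_v$, which has a positive Fourier transform. At most two active windows meet the support of $b$. Hence
$$\mathrm{Re}\,E[e^{-\mathrm iTW}\mid\ell]\ge-Ce^{-cT^2}.$$

Suppose that $J+s$ is active for an even $s\in[0,N/T^2]$. This window contains the support of $b$. By the last condition on alternating weights, $b$ is within $C/T$ in norm of its translate by $s$. Thus the difference between $TW$ and the translate of $\theta\cdot\omega$ has bounded variance under the unperturbed Gaussian law. The cosine term then gives $\mathrm{Re}\,E[e^{-\mathrm iTW}\mid\ell]\ge c$.

These events are disjoint for distinct $s$, and their total probability is at least $cT^{-2}$. Taking expectations proves the lemma. □

**Proof of Lemma 3.7.** Let $H(x)=(1+x)^{-p-1}$ for $x\ge0$. Define the probability density
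$$f(x)=c_\nu\left(\frac{\sin(x-4)}{x-4}\right)^{2\nu},\qquad c_\nu\le C\sqrt\nu.$$
Its Fourier transform is supported in $[-2\nu,2\nu]$. For large $N$ and $x\ge0$,
$$\int_x^\infty f\le CH(x),\qquad\int_{-\infty}^{-x}f\le c_\nu(4+x)^{1-2\nu}\le N^{-2}H(x).$$

Let $Z,Z'$ be independent positive variables with tail $H$. Define $\mu$ as a mixture. It gives weight $1-3\eta$ to the origin, and weight $\eta$ to each of the law of $(Z,-Z')$, the law of $(-Z,Z')$ and the density $f(x)f(-y)$. The assertions about $(Y,Y')$ other than NQD follow directly.

To obtain $\mu_{\xi,\theta}$, replace the last density by
$$f(x)f(-y)\{1+\cos(\xi_1x+\xi_2y+\theta)\}.$$
The Fourier transform of the added term is supported in $\pm\xi+[-2\nu,2\nu]^2\subset\{s_1s_2<0\}$, and at $\xi$ it equals $e^{-\mathrm i\theta}/2$. So $\mu_{\xi,\theta}$ is a probability law with the stated characteristic function.

Under any of these laws, each of $P(\pm Y>x)$ and $P(\pm Y'>x)$ lies between $\eta H(x)$ and $C\eta H(x)$ for $x\ge0$. For $x,y\ge0$, either choice of sign, and large $N$,
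$$P(\pm Y>x,\ \pm Y'>y)\le C\eta N^{-2}H(x)H(y)\le\eta^2H(x)H(y),$$
$$P(\pm Y>x,\ \mp Y'>y)\ge\eta H(x)H(y)\ge C^2\eta^2H(x)H(y).$$
By Lemma A.1(iii), all these laws are NQD. □

## 5. Appendix

**Lemma A.1** (cf. [2,3]). (i) Disjoint nonnegative combinations of an LNQD family form an LNQD family. A Gaussian family with nonpositive correlations is LNQD.

(ii) A convergent sum of independent LNQD sequences is LNQD.

(iii) Suppose that, for all $x,y\ge0$ and $s,s'\in\{-1,1\}$,
$$ss'\{P(sU>x,\ s'V>y)-P(sU>x)P(s'V>y)\}\le0.$$
Then $(U,V)$ is NQD.

Part (i) is standard. For (ii), decouple one summand at a time, conditionally on the others. For (iii), take complements and limits.

**Lemma A.2** [3]. If $Y_1,\dots,Y_l$ are LNQD and square integrable, then for all real $t_j$,
$$\Big|Ee^{\mathrm i\sum t_jY_j}-\prod_jEe^{\mathrm it_jY_j}\Big|\le\sum_{j<j'}|t_jt_{j'}\mathrm{Cov}(Y_j,Y_{j'})|.$$

For two variables this follows from Hoeffding's covariance identity. In general, first separate the terms with $t_j>0$ from those with $t_j<0$. Then remove one variable at a time within each group.

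**Lemma A.3.** Let $S=\sum Y_j$ be a finite sum of centered LNQD variables, and let $2\le p\le r$. Put $v=\sum EY_j^2$ and $\ell=\sum E|Y_j|^p$. Then $E|S|^p\le C(v^{p/2}+\ell)$. If $\ell\le1$, then also
$$E\min(|S|^r,|S|^p)\le C(v^{r/2}+\ell).$$

*Proof.* We have $E(U+V-x)^+=\int P(U>z,V>x-z)\,dz$. By induction, $S$ is dominated in convex order by the sum of independent copies of the $Y_j$, as in [18] for NA variables. The function $\min(|x|^r,|x|^p)$ is comparable to the convex function $\int_0^{|x|}\min(z^{r-1},z^{p-1})\,dz$. So we may assume independence, and the first bound is Rosenthal's inequality [17].

For the second, truncate each $Y_j$ at modulus one and center both parts, writing $S=S'+S''$. Then $\min(|S|^r,|S|^p)\le2^r(|S'|^r+|S''|^p)$. Rosenthal's inequality gives $E|S'|^r\le C(v^{r/2}+\ell)$ and $E|S''|^p\le C(\ell^{p/2}+\ell)$. □

**Lemma A.4.** Let $P_0$ be a centered bivariate Gaussian law with correlation $-\varrho\le0$. Every probability law whose density with respect to $P_0$ lies within $1\pm\varrho/10$ is NQD.

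*Proof.* Let $(U,V)$ be a standardized Gaussian pair with correlation $\varrho\ge0$. The function $P(V>y\mid U=x)$ is nondecreasing in $x$, and likewise with the roles reversed. With $\bar\Phi=1-\Phi$ and $x,y\ge0$, it follows that
$$P(U>x,V>y)\ge2\bar\Phi(x)P(U>0,V>y)\ge4\bar\Phi(x)\bar\Phi(y)P(U>0,V>0)\ge\Big(1+\frac{2\varrho}\pi\Big)\bar\Phi(x)\bar\Phi(y).$$
For correlation $-\varrho$ the inequalities are reversed, with the factor $1-2\varrho/\pi$. Now apply Lemma A.1(iii), using
$$\Big(1+\frac\varrho{10}\Big)\Big(1-\frac{2\varrho}\pi\Big)\le\Big(1-\frac\varrho{10}\Big)^2,\qquad\Big(1-\frac\varrho{10}\Big)\Big(1+\frac{2\varrho}\pi\Big)\ge\Big(1+\frac\varrho{10}\Big)^2.\qquad\square$$

**Lemma A.5.** If $EW=0$, $\sigma T\ge1$ and $|Ee^{\mathrm iTW}-e^{-\sigma^2T^2/2}|\ge h>0$, then $\Delta(W)\ge h^{3/2}/(16\sigma T)$.

*Proof.* Integrate by parts on $[-L\sigma,L\sigma]$ and use Chebyshev's inequality outside. This gives $h\le2L^{-2}+(2+2L\sigma T)\Delta(W)$. Take $L=2h^{-1/2}$. □

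## References

1. A. Antoniadis, G. Grégoire, I. W. McKeague, *Wavelet methods for curve estimation*, J. Am. Stat. Assoc., **89** (1994), 1340–1353.
2. E. L. Lehmann, *Some concepts of dependence*, Ann. Math. Stat., **37** (1966), 1137–1153.
3. C. M. Newman, *Asymptotic independence and limit theorems for positively and negatively dependent random variables*, In: Inequalities in Statistics and Probability, IMS Lecture Notes Monogr. Ser., **5** (1984), 127–140.
4. J. M. Pan, *On the convergence rate in the central limit theorem for negatively associated sequences*, Chinese J. Appl. Probab. Stat., **13** (1997), 183–192.
5. J. F. Wang, L. X. Zhang, *A Berry-Esseen theorem for weakly negatively dependent random variables and its applications*, Acta Math. Hung., **110** (2006), 293–308.
6. H. Y. Liang, Y. Y. Li, *A Berry-Esseen type bound of regression estimator based on linear process errors*, J. Korean Math. Soc., **45** (2008), 1753–1767.
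7. L. Ding, P. Chen, Y. Li, *Berry-Esseen bounds of weighted kernel estimator for a nonparametric regression model based on linear process errors under a LNQD sequence*, J. Inequal. Appl., **2018** (2018), 1–12.
8. X. Hu, J. Wang, *A Berry-Esséen bound of wavelet estimation for a nonparametric regression model under linear process errors based on LNQD sequence*, AIMS Math., **5** (2020), 6985–6995.
9. M. K. El Alem, Z. Guessoum, A. Tatachak, O. Sadki, *On the convergence rate in the central limit theorem for linearly extended negative quadrant dependent random variables and its applications*, arXiv:2509.15353, 2025.
10. N. Wiroonsri, *Stein's method for negatively associated random variables with applications to second order stationary random fields*, arXiv:1710.03106, 2017.
11. L. Heinrich, *A method for the derivation of limit theorems for sums of m-dependent random variables*, Z. Wahrsch. Verw. Gebiete, **60** (1982), 501–515.
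12. N. A. Sapogov, *The stability problem for a theorem of Cramér*, Izv. Akad. Nauk SSSR Ser. Mat., **15** (1951), 205–218.
13. C. Bélisle, J. C. Massé, T. Ransford, *When is a probability measure determined by infinitely many projections?*, Ann. Probab., **25** (1997), 767–786.
14. *Sharp stability for restricted Cramér–Wold projections*, arXiv:2612.32456, 2026.
15. R. C. Bradley, A. R. Pruss, *A strictly stationary, N-tuplewise independent counterexample to the central limit theorem*, Stoch. Proc. Appl., **119** (2009), 3300–3318.
16. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.
17. V. V. Petrov, *Limit Theorems of Probability Theory: Sequences of Independent Random Variables*, Clarendon Press, Oxford, 1995.
18. Q. M. Shao, *A comparison theorem on moment inequalities between negatively associated and independent random variables*, J. Theor. Probab., **13** (2000), 343–356.
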